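# Single-Copy Complexity of Estimating Measured Relative Entropies over a Finite Circuit Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural estimators (QNEs) estimate a measured relative entropy by searching over the bases generated by a parametrized quantum circuit. Suppose that two $d$-dimensional states have bounded Thompson metric and that one of the circuit's $M$ bases is nearly optimal for them. Sreekumar, Goldfeld, and Wilde gave the bound $O(Md/\epsilon^2)$ on the number of copies needed for accuracy $\epsilon$. We determine how far the product $Md$ can be reduced when copies are measured one at a time. Our rates are for small constant accuracy, the worst circuit with $M$ settings, and $d$ a power of two, and they are tight up to factors polylogarithmic in $Md$. If only the circuit's bases may be measured and $M\le d$, the copy complexity is $Md$ without adaptivity and $d+M\sqrt d$ with adaptivity. With arbitrary adaptive single-copy measurements, it is $d+\min\{M,d^{3/2}\}$ for every $M$. These rates hold for measured Rényi relative entropies of every fixed order $\alpha\in(0,\infty)$. The last rate is also the single-copy complexity of learning the complete outcome distributions of a state in $M$ given bases.

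## 1 Introduction

The measured relative entropy of two quantum states is the largest classical relative entropy that a measurement can extract from them. Its variational formula [3] suggests a way to estimate it: a parametrized quantum circuit (PQC) proposes a basis, and a classical neural net fits the log-likelihood ratio of the outcomes. This is the quantum neural estimator (QNE) of [2].

Sreekumar, Goldfeld, and Wilde [1] gave the first copy complexity bound for QNE. For a circuit with $M$ settings in dimension $d$, their bound is $O(Md/\epsilon^2)$, because each setting receives its own $O(d/\epsilon^2)$ copies. Their lower bound uses one fixed basis and does not involve $M$. It is therefore natural to ask what a larger circuit really costs. All $M$ outcome distributions come from one state, so measurements in one basis might help with the others. On the other hand, the bases may be incompatible, and each distribution has $d-1$ parameters.

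### 1.1 Summary of Contributions

We answer this question in three measurement models, as shown in Table 1.

| Measurements | Range | Lower bound | Upper bound |
|---|---|---|---|
| Circuit bases, non-adaptive | $M\le d$ | $\tilde\Omega(Md/\epsilon)$ | $O(Md/\epsilon^2)$, as in [1] |
| Circuit bases, adaptive | $M\le d$ | $\tilde\Omega\big((d+M\sqrt d)/\epsilon\big)$ | $\tilde O\big((d+M\sqrt d)/\epsilon^2\big)$ |
| Any single-copy, adaptive | all $M$ | $\tilde\Omega\big((d+\min\{M,d^{3/2}\})/\epsilon\big)$ | $\tilde O\big((d+\min\{M,d^{3/2}\})/\epsilon^2\big)$ |

*Table 1: Copy complexity for the worst circuit with $M$ settings, over pairs for which one setting is nearly optimal. The Rényi order and the bound on the Thompson metric are fixed. Tildes hide powers of $\log(2Md)$. The lower bounds assume that $\epsilon$ is small and that $d$ is a large power of two.*

Our contributions are as follows.

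(i) We prove lower bounds that grow with $M$ (Theorem 1). For $M\le d$ and constant accuracy, the bound of [1] is nearly optimal among non-adaptive protocols that use the circuit's bases. For Haar-random bases, no single-copy protocol beats $d+\min\{M,d^{3/2}\}$ by more than logarithmic factors, even if it knows the bases.

(ii) We show that all $M$ outcome distributions of any state can be learned to constant accuracy from $\tilde O(d+\min\{M,d^{3/2}\})$ adaptive single-copy measurements (Theorem 2). In particular, learning the distributions in $d$ arbitrary bases costs about as much as learning one of them.

(iii) We turn this into estimators that match the lower bounds in $M$ and $d$ and keep the $\epsilon^{-2}$ rate of [1] (Theorem 3 and Corollary 4). The estimator in the second row uses the same measurements as QNE.

A factor $1/\epsilon$ separates the two columns of bounds, so we do not settle the joint dependence on $\epsilon$.

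### 1.2 Literature Review and Related Work

Classical shadows [4] learn the outcome distributions in $M$ bases to total variation $\epsilon$ from $O(d(d+\log M)/\epsilon^2)$ copies, by a union bound over $M2^d$ events. Together with [1], this gives $\tilde O(\min\{Md,d^2\})$ at constant accuracy, the best earlier single-copy bound that we know of. Our results replace $d^2$ by $d$ at $M=d$, and by $d^{3/2}$ for all larger $M$, up to powers of $\log(2Md)$. Gong and Aaronson [5] solved the learning problem with $\tilde O(d/\epsilon^4)$ copies, using collective measurements.

When the eigenbasis is unrestricted, entropy estimation requires nearly $d^2$ copies even with collective measurements [6, 7]. Testing whether a state is maximally mixed takes $\Theta(d^{3/2})$ single-copy measurements [8, 9]; see [10] for restricted measurement sets. These lower bounds do not confine the eigenbasis to a short list known to the tester, and such a list can help. Our results show that about $d^{3/2}$ bases are necessary and sufficient for a list to force $d^{3/2}$ copies, up to logarithmic factors.

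We use several earlier ideas. The lower bounds use Paninski's perturbations [11], the posterior-mean argument of Acharya et al. [12], and the hardness of tolerant testing [13, 14]. We adapt [12] to information constraints that hold only on average over a hidden basis. The main new step is to establish such a constraint for all measurements at once (Lemma 6).

The upper bounds use matrix exponentiated gradient [15], which has been applied to basis measurements in [5, 16]. Lemma 7 is a $\chi^2$ version of the logarithmic-loss guarantee of [17]. Learning in $\chi^2$-divergence and then testing comes from [18], and the classical test in Lemma 8(a) is known [18, 19]. Lemma 8(c) imitates testers that can query individual probabilities [20]. The new point there is that one measurement answers the queries for all bases together.

### Paper Organization

Section 2 defines the problem and lists the results that we quote. Sections 3 and 4 state the lower and upper bounds. Section 5 derives them from four lemmas, which are proved in the Appendix. Section 6 lists open questions.

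## 2 Preliminaries

### Notation

Logarithms are natural, $d\ge2$, and $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean or Hilbert–Schmidt norm. For probability vectors $p$ and $r$,
$$\mathsf H^2(p,r)=\sum_i(\sqrt{p_i}-\sqrt{r_i})^2\ \le\ \chi^2(p\|r)=\sum_i\frac{(p_i-r_i)^2}{r_i}.$$
We fix $\alpha\in(0,\infty)$ and $b>1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on $\alpha$ and $b$.

### 2.1 Measured Relative Entropies

Let $\mathsf D_\alpha(p\|q)$ be the classical Rényi divergence, with $\mathsf D_1=\mathsf D$ the relative entropy. The measured Rényi relative entropy $\mathsf D_{\mathsf M,\alpha}(\rho\|\sigma)$ is the supremum of $\mathsf D_\alpha$ between the outcome distributions of $\rho$ and $\sigma$, over all positive operator-valued measures (POVMs). For commuting states, a common eigenbasis is optimal, by data processing. As in [1], we consider pairs with Thompson metric at most $\log b$:
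$$\mathcal S_d(b)=\{(\rho,\sigma):\ \rho,\sigma>0,\ \ \sigma/b\le\rho\le b\sigma\}.$$

To treat all orders together, let $\phi(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha-1}$, or $\phi(x)=x\log x-x+1$ if $\alpha=1$. Set
$$F(p\|q)=\sum_iq_i\,\phi(p_i/q_i).$$
Then $\mathsf D_\alpha=\frac1{\alpha-1}\log(1+(\alpha-1)F)$ and $\mathsf D_1=F$.

Suppose that all ratios $p_i/q_i$ lie in $[1/b,b]$. Then $1+(\alpha-1)F\in[b^{-\alpha},b^\alpha]$, so $\mathsf D_\alpha$ is an increasing bi-Lipschitz function of $F$ that vanishes at zero. Since $\phi(1)=\phi'(1)=0$ and $\phi''\asymp1$ on $[1/b,b]$,
$$\mathsf D_\alpha(p\|q)\asymp F(p\|q)\asymp\chi^2(p\|q).\tag{1}$$

### 2.2 Circuits, Protocols, and Copy Complexity

A PQC is a known list $\mathcal U=(U_\theta)_{\theta\in[M]}$ of unitaries, so $M$ is the quantity $|\Theta(\mathcal U)|$ of [1]. Let
$$P_{\theta,i}=U_\theta|i\rangle\langle i|U_\theta^\dagger,\qquad p^\rho_\theta(i)=\operatorname{Tr}[P_{\theta,i}\rho],\qquad \mathsf D_{\mathcal U,\alpha}(\rho\|\sigma)=\max_\theta\mathsf D_\alpha(p_\theta^\rho\|p_\theta^\sigma).$$
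The bases are *mutually unbiased* if $\operatorname{Tr}[P_{\theta,i}P_{\theta',j}]=1/d$ whenever $\theta\ne\theta'$. Such lists exist for $d=2^N$ and $M\le d+1$ [21].

We use two subclasses of $\mathcal S_d(b)$:

- $\mathcal S^{\rm diag}(\mathcal U)$ contains the pairs that are both diagonal in one of the $M$ bases.
- $\mathcal S^{\epsilon}(\mathcal U)$ contains the pairs with $\mathsf D_{\mathsf M,\alpha}-\mathsf D_{\mathcal U,\alpha}\le\epsilon/2$.

The first is contained in the second. For $\alpha=1$, the class in [1, Proposition 8] lies between them, by the approximation error bound of [1]. We prove lower bounds for the smaller class and upper bounds for the larger one.

**Definition 1 (Protocols).** A *single-copy protocol* with $n$ copies takes at most $n$ steps. Each step measures a fresh copy of $\rho$ or $\sigma$ with a finite-outcome POVM, chosen using $\mathcal U$, earlier outcomes, and internal randomness. It is a *circuit protocol* if every POVM is one of the bases $\{P_{\theta,i}\}_i$. It is *non-adaptive* if its choices do not depend on earlier outcomes. It is *$\epsilon$-accurate* on a class if, for each pair in the class, it estimates $\mathsf D_{\mathsf M,\alpha}$ within $\epsilon$ with probability at least $2/3$.

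The QNE analyzed in [1, Proposition 8] is a non-adaptive circuit protocol. Any training rule that moves among the settings of $\mathcal U$ is an adaptive circuit protocol.

### 2.3 Relevant Results from Probability Theory

**Fact 1 (Concentration on the unitary group [22]).** There is a universal $c>0$ with the following property. If $U$ is a Haar-random $d\times d$ unitary and $g$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then $\mathbb P(g(U)\ge\mathbb Eg(U)+t)\le e^{-cdt^2/\ell^2}$ for $t\ge0$.

**Fact 2 (Matrix Chernoff bound [23]).** Let $X_j$ be independent $d\times d$ matrices with $0\le X_j\le RI$ and $\sum_j\mathbb EX_j\le\mu I$. Then $\mathbb P\big(\|\sum_jX_j\|>2\mu+R(\log d+t)\big)\le e^{-t}$ for $t\ge0$.

**Fact 3 (Classical shadows [4]).** One fixed POVM, applied to one copy of $\rho$, yields a matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and $\operatorname{Var}\operatorname{Tr}[O\hat\rho]\le3\|O\|_2^2$ for all Hermitian $O$. One can use any finite weighted projective 3-design and set $\hat\rho=(d+1)|\psi\rangle\langle\psi|-I$ on outcome $\psi$.

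**Fact 4 (Tolerant uniformity testing [13, 14]).** There is a universal $\delta_1\in(0,1]$ with the following property. Fix $\delta_0\in(0,\delta_1)$, and let $u$ be uniform on $[k]$, with $k$ large. Distinguishing $\|v-u\|_1\le\delta_0$ from $\|v-u\|_1\ge\delta_1$ with probability $3/5$ requires $\Omega_{\delta_0}(k/\log k)$ samples from $v$.

## 3 Lower Bounds on Copy Complexity

Our first result limits the possible improvements of QNE in each model.

**Theorem 1 (Lower bounds).** There are $\epsilon_0,d_0>0$, depending only on $\alpha$ and $b$, such that the following holds for $0<\epsilon\le\epsilon_0$ and $d=2^N\ge d_0$. Consider protocols with $n$ copies that are $\epsilon$-accurate on $\mathcal S^{\rm diag}(\mathcal U)$.

(i) If $\mathcal U$ consists of $M\le d$ mutually unbiased bases, every such non-adaptive circuit protocol has
$$n\gtrsim\frac{Md}{\epsilon\log d}.$$

(ii) For the same $\mathcal U$, every such circuit protocol has
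$$n\gtrsim\frac1\epsilon\Big(\frac d{\log d}+M\sqrt d\Big).$$

(iii) Let $M\ge1$ be arbitrary and $U_1,\dots,U_M$ be independent and Haar-random. With probability at least $1-e^{-d^2}$ over $\mathcal U$, every such single-copy protocol has
$$n\gtrsim\frac1\epsilon\left(\frac d{\log d}+\min\Big\{\frac M{\log^3d},\frac{d^{3/2}}{\log^5d}\Big\}\right).$$

Section 5.1 contains the proof. The term $d/\log d$ is the cost of estimation when the right basis is known. The other terms in (ii) and (iii) are the cost of finding that basis. In (iii), the measurements may be tailored to $\mathcal U$, so we cannot simply average over the random bases. We show instead that every POVM is nearly uninformative about a typical basis of the list.

## 4 Upper Bounds on Copy Complexity

The estimators rest on a learning result that needs no assumption on the state.

**Theorem 2 (Learning all outcome distributions).** For every $\mathcal U$ and $\eta\in(0,1)$, there are adaptive protocols that, for every state $\rho$, output distributions $\hat p_1,\dots,\hat p_M$ with $\max_\theta\mathsf H^2(p^\rho_\theta,\hat p_\theta)\le\eta$ with probability at least $19/20$:

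(i) a circuit protocol with $O\Big(\log^2(2M)\big(\frac{d\log d}{\eta^2}+\frac{M\sqrt d}\eta\big)\Big)$ copies;

(ii) a single-copy protocol with $O\Big(\frac{\log^2(2M)}{\eta^2}\min\{M+d\log d,\ d^{3/2}\}\Big)$ copies.

The proof, in Section 5.2, alternates between learning and testing. About $d\log d$ copies suffice to find a state that predicts half of the bases correctly. Identifying these bases is a testing problem, which is much cheaper than learning them separately. We set them aside and repeat.

**Theorem 3 (Estimating measured relative entropies).** For every $\mathcal U$ and $\epsilon\in(0,1)$, the following protocols exist. Each estimates $\mathsf D_{\mathcal U,\alpha}$ within $\epsilon/2$ with probability at least $2/3$ on all of $\mathcal S_d(b)$, and so is $\epsilon$-accurate on $\mathcal S^\epsilon(\mathcal U)$:

(i) a non-adaptive circuit protocol with $O\big(M(d+\log M)/\epsilon^2\big)$ copies;

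(ii) a circuit protocol with $O\Big(\log^2(2M)\big(\frac{M+d\log d}{\epsilon^2}+\frac{M\sqrt d}{\epsilon}\big)\Big)$ copies;

(iii) a single-copy protocol with $O\Big(\frac{\log^2(2M)}{\epsilon^2}\min\{M+d\log d,\ d^{3/2}\}\Big)$ copies.

Part (i) is essentially the bound of [1] and is included for completeness. The proof, in Section 5.3, uses the learned distributions only to choose the test functions in the variational formula. An error in a test function has a second-order effect, so $\eta\asymp\epsilon$ suffices. Theorems 1 and 3 immediately give the following.

**Corollary 4 (Copy complexity at constant accuracy).** Fix $\epsilon\in(0,\epsilon_0]$ and let $d=2^N\ge d_0$. For the worst $\mathcal U$ with $M$ settings, the number of copies needed for $\epsilon$-accuracy on $\mathcal S^\epsilon(\mathcal U)$ is, up to powers of $\log(2Md)$,

- $Md$ for non-adaptive circuit protocols, when $M\le d$;
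- $d+M\sqrt d$ for adaptive circuit protocols, when $M\le d$;
- $d+\min\{M,d^{3/2}\}$ for single-copy protocols, for every $M$.

**Remark 1 (Optimality of the learning bound).** For small constant $\eta$ and $d=2^N$, Theorem 2(ii) is also optimal up to powers of $\log(2Md)$. Learning even one distribution takes $\Omega(d)$ samples. Moreover, a learner solves the testing problem of Lemma 5 below with $\gamma=1/2$, so Lemmas 5 and 6 give the term $\min\{M,d^{3/2}\}$. By comparison with [5], the worst-case advantage of collective measurements is polylogarithmic for $M\le d$ and $\tilde\Theta(\sqrt d)$ for $M\ge d^{3/2}$.

## 5 Proofs

### 5.1 Proof of Theorem 1

**The cost of estimation.** Let $u$ be uniform on $[d-1]$, and let $v$ be an unknown distribution on $[d-1]$. For $\zeta=\frac{b-1}{b+1}$ and $\omega\in(0,1)$, define distributions on $[d]$ by
$$p=\Big(\omega\big(\tfrac{1+\zeta}2v+\tfrac{1-\zeta}2u\big),\,1-\omega\Big),\qquad q=\Big(\omega\big(\tfrac{1-\zeta}2v+\tfrac{1+\zeta}2u\big),\,1-\omega\Big).$$
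All entries are positive and all ratios lie in $[1/b,b]$. Cauchy–Schwarz on the first $d-1$ coordinates and the bound $|p_i-q_i|\le bq_i$ give
$$\omega\zeta^2\|v-u\|_1^2\le\chi^2(p\|q)\le b\,\omega\zeta\|v-u\|_1.$$
Choose $\delta_0$ small enough in terms of $\alpha$ and $b$. By (1), the values of $\mathsf D_\alpha(p\|q)$ in the two cases of Fact 4 are then separated by at least $c_1\omega$, for some $c_1=c_1(\alpha,b)>0$. Set $\omega=3\epsilon/c_1$, which is less than one if $\epsilon_0$ is small.

For any fixed $\theta$, the states $\rho=\sum_ip_iP_{\theta,i}$ and $\sigma=\sum_iq_iP_{\theta,i}$ form a pair in $\mathcal S^{\rm diag}(\mathcal U)$. An $\epsilon$-accurate protocol therefore distinguishes the two cases. To simulate a copy, draw $i$ from $p$ or $q$ and prepare $P_{\theta,i}$. This uses one sample of $v$ with probability at most $\omega$, and none otherwise. Abort if more than $15n\omega$ samples are needed. By Markov's inequality, the resulting test succeeds with probability at least $2/3-1/15=3/5$. Fact 4 gives, for every $\mathcal U$ and in every model,
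$$n\gtrsim\frac d{\epsilon\log d}.\tag{2}$$

For (i), choose a setting $\theta$ that the non-adaptive protocol uses at most $n/M$ times in expectation. Outcomes in the other bases are uniform, so simulating them requires no samples. The same argument then applies with $n/M$ in place of $n$. This proves (i).

**The cost of finding the basis.** Let $\mathcal C=\{m\in[-1,1]^d:\sum_im_i=0\}$. For $m\in\mathcal C$ and a POVM $E=\{E_y\}$ with nonzero elements, put
$$Z_\theta(m)=\sum_im_iP_{\theta,i},\qquad Q_\theta(E,m)=\sum_y\frac{\operatorname{Tr}[E_yZ_\theta(m)]^2}{d\operatorname{Tr}E_y}.$$
Thus $\gamma^2Q_\theta(E,m)$ is the $\chi^2$-divergence of the outcome distribution on $(I+\gamma Z_\theta(m))/d$ from that on $I/d$.

**Definition 2 (Hiding circuit).** The list $\mathcal U$ is *$(a,\beta)$-hiding* for a set $\mathcal E$ of POVMs if, for each $E\in\mathcal E$, there are numbers $a_\theta(E),\beta_\theta(E)\ge0$, with averages over $\theta\in[M]$ at most $a$ and $\beta$ respectively, such that
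$$Q_\theta(E,m)\le a_\theta(E)\frac{\|m\|_2^2}d+\beta_\theta(E)\qquad\text{for all }\theta\in[M],\ m\in\mathcal C.\tag{3}$$

For $z\in\{\pm1\}^{d/2}$, let $m(z)=(z_1,-z_1,\dots,z_{d/2},-z_{d/2})$ and $\rho_{\theta,z}=(I+\gamma Z_\theta(m(z)))/d$. The next two lemmas are proved in Appendices A and B.

**Lemma 5 (Testing for a hidden basis).** Let $d$ be even, $\gamma\in(0,1)$, and $\mathcal U$ be $(a,\beta)$-hiding for $\mathcal E$. Suppose that a test makes at most $n$ adaptive measurements from $\mathcal E$. Suppose that it outputs 0 on $I/d$ and 1 on each $\rho_{\theta,z}$, in every case with probability at least $2/3$. Then, with $1/0=\infty$,
$$n\ge\frac1{400\gamma^2}\min\Big\{\frac{\sqrt d}a,\frac1\beta\Big\}.$$

**Lemma 6 (Random bases are hiding).** With probability at least $1-e^{-d^2}$, a list of $M$ independent Haar-random unitaries is $(a,\beta)$-hiding for all finite-outcome POVMs, with
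$$a\lesssim\frac{\log^5d}d,\qquad\beta\lesssim\frac{\log^3d}M+\frac{\log^2d}{d^2}.$$

Take $\sigma=I/d$. Measurements on $\sigma$ can then be simulated with internal randomness. If $\gamma\le1-1/b$, the pairs $(\sigma,\sigma)$ and $(\rho_{\theta,z},\sigma)$ all belong to $\mathcal S^{\rm diag}(\mathcal U)$. The first has divergence zero, and the others have divergence $\asymp\gamma^2$ by (1). Choose $\gamma^2\asymp\epsilon$ so that this divergence exceeds $2\epsilon$, which is possible if $\epsilon_0$ is small. An $\epsilon$-accurate protocol now gives a test as in Lemma 5.

If the bases are mutually unbiased and $E$ is the basis $\theta'$, then $Q_\theta(E,m)=\mathbb 1_{\{\theta=\theta'\}}\|m\|_2^2/d$. So $\mathcal U$ is $(1/M,0)$-hiding for its own bases, and Lemma 5 gives $n\gtrsim M\sqrt d/\epsilon$. Together with (2), this proves (ii). Part (iii) follows in the same way from Lemmas 5 and 6 and (2). ∎

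### 5.2 Proof of Theorem 2

We need a learner and a tester, which are constructed in Appendices C and D. In both lemmas, $\eta\in(0,1/2]$.

**Lemma 7 (Learning on average).** Given a nonempty $\mathcal A\subseteq[M]$, a circuit protocol with $\lceil d\log d/\eta^2\rceil$ copies of $\rho$ outputs a description of a state $\tau\ge\eta I/d$ such that
$$\mathbb E\Big[\frac1{|\mathcal A|}\sum_{\theta\in\mathcal A}\chi^2(p^\rho_\theta\|p^\tau_\theta)\Big]\le14\eta.$$

**Lemma 8 (Testing all bases).** Given a description of a state $\tau\ge\eta I/d$, one can compute statistics $V_1,\dots,V_M$ such that, for each $\theta$, with probability at least $2/3$,
$$\tfrac12\big(\mathsf H^2(p^\rho_\theta,p^\tau_\theta)-\eta\big)\le V_\theta\le\tfrac32\chi^2(p^\rho_\theta\|p^\tau_\theta)+2\eta.\tag{4}$$
Any one of the following suffices:

(a) $O(M\sqrt d/\eta)$ measurements of $\rho$ in the circuit's bases;

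(b) $O(d^{3/2}/\eta^2)$ single-copy measurements;

(c) $O((M+d\log d)/\eta^2)$ single-copy measurements.

Start with $\mathcal A_0=[M]$. Run at most $J=\lceil\log_2(40M)\rceil$ rounds, stopping when no setting remains. Round $j$ has three steps, and all measurements use fresh copies.

1. Apply Lemma 7 to $\mathcal A_{j-1}$ to obtain $\tau$.
2. Apply Lemma 8 independently $O(\log(2M))$ times, and let $V_\theta$ be the median of the values for $\theta$.
3. For each $\theta\in\mathcal A_{j-1}$ with $V_\theta\le44\eta$, output $\hat p_\theta=p_\theta^\tau$. The remaining settings form $\mathcal A_j$.

By Hoeffding's inequality, the number of repetitions can be chosen so that, given the past, all $M$ medians satisfy (4) with probability at least $1-1/(40J)$. Let $\mathcal G_j$ be the event that this happens in every round up to $j$. On $\mathcal G_J$, every output satisfies $\mathsf H^2(p_\theta^\rho,\hat p_\theta)\le89\eta$.

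On $\mathcal G_j$, a setting survives round $j$ only if $\chi^2(p^\rho_\theta\|p^\tau_\theta)>28\eta$. Lemma 7 and Markov's inequality give
$$\mathbb E\big[|\mathcal A_j|\mathbb 1_{\mathcal G_j}\big]\le\tfrac12\mathbb E\big[|\mathcal A_{j-1}|\mathbb 1_{\mathcal G_{j-1}}\big].$$
The probability that $\mathcal G_J$ fails or that $\mathcal A_J$ is nonempty is therefore at most $1/40+M2^{-J}\le1/20$.

Finally, replace $\eta$ by $\eta/89$. Part (i) follows by using Lemma 8(a), and part (ii) by using the cheaper of (b) and (c). ∎

### 5.3 Proof of Theorem 3

By Section 2.1, it suffices to estimate every $F(p_\theta^\rho\|p_\theta^\sigma)$ within a small constant multiple of $\epsilon$. We then clip the estimates to the possible range of $F$, convert them to $\mathsf D_\alpha$, and take the maximum.

First learn all $p_\theta^\rho$ and $p_\theta^\sigma$ to squared Hellinger error $\eta$, a small constant multiple of $\epsilon$. For (ii) and (iii), use Theorem 2. For (i), use empirical distributions from $O((d+\log M)/\eta^2)$ samples per basis, which are all within $\eta$ in $\ell_1$ norm with high probability, and recall that $\mathsf H^2(p,r)\le\|p-r\|_1$. In each case, this stage succeeds with probability at least $9/10$.

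Fix $\theta$. Write $p,q$ for the true distributions and $\hat p,\hat q$ for the learned ones. Let $w_i$ be $\hat p_i/\hat q_i$ clipped to $[1/b,b]$, with $w_i=b$ if $\hat q_i=0$. Define the bounded test functions
$$f_i=\phi'(w_i),\qquad\tilde f_i=\phi(w_i)-w_i\phi'(w_i).$$
For $\alpha=1$, the sum $\sum_i(f_ip_i+\tilde f_iq_i)$ is the QNE objective $\mathbb E_p[f]-\mathbb E_q[e^f]+1$. Since $p_i/q_i\in[1/b,b]$, Taylor's theorem at $w_i$ gives
$$0\le F(p\|q)-\sum_i(f_ip_i+\tilde f_iq_i)\lesssim\sum_iq_i\Big(\frac{p_i}{q_i}-w_i\Big)^2\lesssim\sum_i\big(\sqrt{p_i}-\sqrt{w_iq_i}\big)^2.\tag{5}$$

If $\hat p_i>w_i\hat q_i$, then $w_i=b$ and so $p_i\le w_iq_i$. If $\hat p_i<w_i\hat q_i$, then $w_i=1/b$ and so $p_i\ge w_iq_i$. Hence $\sqrt{p_i}-\sqrt{w_iq_i}$ and $\sqrt{\hat p_i}-\sqrt{w_i\hat q_i}$ never have the same strict sign. Subtracting the second from the first yields
$$\big|\sqrt{p_i}-\sqrt{w_iq_i}\big|\le\big|\sqrt{p_i}-\sqrt{\hat p_i}\big|+\sqrt b\,\big|\sqrt{q_i}-\sqrt{\hat q_i}\big|.$$
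The right side of (5) is therefore $O(\eta)$.

It remains to estimate $\sum_if_ip_i$ and $\sum_i\tilde f_iq_i$ for every $\theta$, using fresh copies. These are the expectations of $2M$ known observables of operator norm $O(1)$. Measuring each in its own basis takes $O(M\log(2M)/\epsilon^2)$ copies in total, by Hoeffding's inequality, and requires no adaptivity. Alternatively, Fact 3 and the median of means take $O(d\log(2M)/\epsilon^2)$ copies. Either method succeeds with probability at least $9/10$. Use the first for (i) and (ii), and the second for (iii). ∎

## 6 Concluding Remarks

At constant accuracy and for $M\le d$, the product $Md$ in the QNE bound is, up to logarithmic factors, the price of fixing the circuit measurements in advance. Adaptivity lowers the cost of each further setting from $d$ to about $\sqrt d$. General measurements lower it to a polylogarithmic amount, until the total saturates near $d^{3/2}$.

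Several questions remain. The first is to close the factor $1/\epsilon$ in Table 1. The second is to determine the complexity of circuit protocols for $M>d$. The third is the exact dependence on $\log M$, which matters when $M$ is exponential in a power of $d$. Finally, our results count only copies. We have not shown that the measurement in Lemma 8(c), or a hard family for Theorem 1(iii), can be realized by small circuits.

## References

[1] S. Sreekumar, Z. Goldfeld, and M. M. Wilde. "Performance guarantees for quantum neural estimation of entropies". Quantum (2026).

[2] Z. Goldfeld, D. Patel, S. Sreekumar, and M. M. Wilde. "Quantum neural estimation of entropies". Physical Review A 109, 032431 (2024).

[3] M. Berta, O. Fawzi, and M. Tomamichel. "On variational expressions for quantum relative entropies". Letters in Mathematical Physics 107, 2239–2265 (2017).

[4] H.-Y. Huang, R. Kueng, and J. Preskill. "Predicting many properties of a quantum system from very few measurements". Nature Physics 16, 1050–1057 (2020).

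[5] W. Gong and S. Aaronson. "Learning distributions over quantum measurement outcomes". arXiv:2209.03007.

[6] M. Fanizza, R. O'Donnell, and C. Wadhwa. "Spectrum estimation is almost as hard as tomography". arXiv:2607.29680.

[7] Q. Wang. "A unified complexity framework for quantum property testing". arXiv:2608.02600.

[8] S. Bubeck, S. Chen, and J. Li. "Entanglement is necessary for optimal quantum property testing". arXiv:2004.07869.

[9] S. Chen, B. Huang, J. Li, and A. Liu. "Tight bounds for quantum state certification with incoherent measurements". arXiv:2204.07155.

[10] Y. Liu and J. Acharya. "Quantum state testing with restricted measurements". arXiv:2408.17439.

[11] L. Paninski. "A coincidence-based test for uniformity given very sparsely sampled discrete data". IEEE Transactions on Information Theory 54, 4750–4755 (2008).

[12] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. "Interactive inference under information constraints". arXiv:2007.10976.

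[13] G. Valiant and P. Valiant. "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs". STOC (2011).

[14] C. L. Canonne, A. Jain, G. Kamath, and J. Li. "The price of tolerance in distribution testing". arXiv:2106.13414, Theorem 1.1 and Corollary 3.2.

[15] K. Tsuda, G. Rätsch, and M. K. Warmuth. "Matrix exponentiated gradient updates for on-line learning and Bregman projection". Journal of Machine Learning Research 6, 995–1018 (2005).

[16] F. G. S. L. Brandão, R. Kueng, and D. Stilck França. "Fast and robust quantum state tomography from few basis measurements". arXiv:2009.08216.

[17] C.-M. Lin, Y.-M. Hsu, and Y.-H. Li. "Maximum-likelihood quantum state tomography by Soft-Bayes". arXiv:2012.15498.

[18] J. Acharya, C. Daskalakis, and G. Kamath. "Optimal testing for properties of distributions". NeurIPS (2015).

[19] C. Daskalakis, G. Kamath, and J. Wright. "Which distribution distances are sublinearly testable?". SODA (2018).

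[20] C. L. Canonne and R. Rubinfeld. "Testing probability distributions underlying aggregated data". ICALP (2014).

[21] W. K. Wootters and B. D. Fields. "Optimal state-determination by mutually unbiased measurements". Annals of Physics 191, 363–381 (1989).

[22] E. S. Meckes and M. W. Meckes. "Spectral measures of powers of random matrices". Electronic Communications in Probability 18, no. 78 (2013).

[23] J. A. Tropp. "User-friendly tail bounds for sums of random matrices". Foundations of Computational Mathematics 12, 389–434 (2012).

## A Proof of Lemma 5

Draw $\theta$ and $z$ uniformly. Call the *advantage* of a test its probability of output 1 on $\rho_{\theta,z}$ minus that on $I/d$. By fixing the internal randomness, we may assume that the test is deterministic with advantage at least $1/3$.

Let $E^{(t)}$ be the POVM at step $t$, and put $a_t=a_\theta(E^{(t)})$ and $\beta_t=\beta_\theta(E^{(t)})$. If the test stops early, pad it with idle steps for which $a_t=\beta_t=0$. Set $A=20na$ and $B=20n\beta$.

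**Reduction to one basis.** For each $\theta$, modify the test as follows. If the next measurement would make $\sum_ta_t>A$ or $\sum_t\beta_t>B$, stop before making it and output 1. This cannot lower the probability of output 1 on any state.

On $I/d$, the transcript of the original test is independent of $\theta$. By Markov's inequality and Definition 2, the modification then takes effect with probability at most $1/10$. So for some fixed $\theta$, the modified test has advantage at least $1/3-1/10>1/5$, averaged over $z$.

Fix this $\theta$ and this modified test. Let $Y^n$ be its transcript. Write $\mathsf P_0$ and $\mathsf P_z$ for the laws of $Y^n$ on $I/d$ and $\rho_{\theta,z}$, and let $\bar{\mathsf P}=\mathbb E_z\mathsf P_z$. Pinsker's inequality gives
$$\mathsf D(\bar{\mathsf P}\|\mathsf P_0)\ge2/25.\tag{6}$$

**The posterior mean is small.** The chain rule, the bound $\mathsf D\le\chi^2$, and (3) with $\|m(z)\|_2^2=d$ give $\mathsf D(\mathsf P_z\|\mathsf P_0)\le\gamma^2(A+B)$. Hence $I(z;Y^n)\le\gamma^2(A+B)$.

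From now on, expectations refer to uniform $z$ and $Y^n\sim\mathsf P_z$. The posterior means $m_t=\mathbb E[m(z)\mid Y^t]$ form a martingale with values in $\mathcal C$. Independence of the $z_j$ and Pinsker's inequality yield
$$\gamma^2(A+B)\ge\sum_jI(z_j;Y^n)\ge\frac12\sum_j\mathbb E\big[\mathbb E[z_j\mid Y^n]^2\big]=\frac14\mathbb E\|m_n\|_2^2.\tag{7}$$

**The mixture is close to the null.** Under $\bar{\mathsf P}$ and given $Y^{t-1}$, the outcome $Y_t$ is distributed as the outcome of $E^{(t)}$ on $(I+\gamma Z_\theta(m_{t-1}))/d$. The chain rule and (3) give
$$\mathsf D(\bar{\mathsf P}\|\mathsf P_0)\le\gamma^2\,\mathbb E\sum_t\Big(a_t\frac{\|m_{t-1}\|_2^2}d+\beta_t\Big).$$
The number $a_t$ is determined by $Y^{t-1}$, and $\|m_{t-1}\|_2^2\le\mathbb E[\|m_n\|_2^2\mid Y^{t-1}]$. We may therefore replace $m_{t-1}$ by $m_n$. Since $\sum_ta_t\le A$ and $\sum_t\beta_t\le B$ always hold, (7) gives
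$$\mathsf D(\bar{\mathsf P}\|\mathsf P_0)\le\frac{4\gamma^4A(A+B)}d+\gamma^2B.$$
If the lemma were false, we would have $\gamma^2A\le\sqrt d/20$ and $\gamma^2B\le1/20$. The right side would then be at most $1/50+1/20<2/25$, contradicting (6). ∎

## B Proof of Lemma 6

Let $\Psi$ be a $d\times d$ matrix with $\|\Psi\|\le1$ and columns $\psi_1,\dots,\psi_d$. For a unitary $U$, define the real matrix
$$\Gamma_\Psi(U)_{ji}=|\langle\psi_j|U|i\rangle|^2-\|\psi_j\|_2^2/d.$$
It has mean zero for Haar-random $U$. For $x,m\in\mathbb R^d$, the form $x^\top\Gamma_\Psi(U)m$ equals $\operatorname{Tr}[\Psi\operatorname{diag}(x)\Psi^\dagger U\operatorname{diag}(m)U^\dagger]$ minus a constant. By Hölder's inequality, its Lipschitz constant in $U$ is at most
$$2\min\{\|x\|_2\|m\|_\infty,\ \|x\|_\infty\|m\|_2\}.\tag{8}$$

**Step 1: one matrix $\Psi$ and one basis.** We show that
$$\mathbb P\big(\|\Gamma_\Psi(U)\|>\kappa\big)\le1/d,\qquad\kappa=C(\log d)^{3/2}/\sqrt d,\tag{9}$$
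for a universal constant $C$.

Let $\mathcal F_k$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Then $|\mathcal F_k|\le(2d)^k$. For $x\in\mathcal F_k$ and $m\in\mathcal F_l$, the bound (8) equals $2/\sqrt s$, where $s=\max\{k,l\}$. By Fact 1, the probability that some such pair has $x^\top\Gamma_\Psi(U)m>t$ is at most $(2d)^{2s}e^{-cdst^2/4}$. This is at most $d^{-3}$ if $t$ is a large enough multiple of $\sqrt{\log d/d}$. Summing over $k$ and $l$, all these forms are at most $t$ with probability at least $1-1/d$.

Now let $x$ be any unit vector. Let $x_1^*\ge\dots\ge x_d^*$ be the absolute values of its entries, and set $x_{d+1}^*=0$. Then $x=\sum_kc_kv_k$ with $v_k\in\mathcal F_k$ and $c_k=\sqrt k(x_k^*-x_{k+1}^*)\ge0$. Moreover,
$$\sum_kc_k=\sum_kx_k^*(\sqrt k-\sqrt{k-1})\le\Big(\sum_{k\le d}\frac1k\Big)^{1/2}\le\sqrt{1+\log d}.$$
Decomposing both arguments in this way gives $\|\Gamma_\Psi(U)\|\le(1+\log d)t$, which proves (9).

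**Step 2: all matrices $\Psi$ at once.** Define the excess
$$g_\Psi(U)=\max_{m\in\mathcal C}\big(\|\Gamma_\Psi(U)m\|_2-\kappa\|m\|_2\big).$$
For $m\in\mathcal C$, the $j$th entry of $\Gamma_\Psi(U)m$ is $\langle\psi_j|U\operatorname{diag}(m)U^\dagger|\psi_j\rangle$. It follows that $0\le g_\Psi\le\sqrt d$ and
$$|g_\Psi(U)-g_{\Psi'}(U)|\le2\sqrt d\,\|\Psi-\Psi'\|.\tag{10}$$

The excess vanishes when $\|\Gamma_\Psi(U)\|\le\kappa$, so (9) gives $\mathbb Eg_\Psi(U)\le d^{-1/2}$. Since $\|m\|_\infty\le1$ on $\mathcal C$, (8) shows that $g_\Psi$ is 2-Lipschitz in $U$. Fact 1 now gives $\mathbb P(\sqrt d\,g_\Psi(U)\ge1+t)\le e^{-ct^2/4}$. Hence $\mathbb Ee^{c'dg_\Psi(U)^2}\le2$ for a universal $c'>0$. By independence of the bases,
$$\mathbb P\Big(c'd\sum_\theta g_\Psi(U_\theta)^2\ge M+t\Big)\le e^{-t}.$$

The ball $\{\|\Psi\|\le1\}$ has a $(1/d)$-net in operator norm with at most $(3d)^{2d^2}$ elements. Take $t=2d^2\log(3d)+d^2$, apply a union bound over the net, and use (10). With probability at least $1-e^{-d^2}$,
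$$\frac1M\sum_\theta g_\Psi(U_\theta)^2\lesssim\frac1d+\frac{d\log d}M\qquad\text{for all }\Psi\text{ with }\|\Psi\|\le1.\tag{11}$$

**Step 3: from matrices to POVMs.** Fix a list $\mathcal U$ satisfying (11), and let $E$ be any finite-outcome POVM. By Cauchy–Schwarz, splitting its elements into rank-one parts can only increase $Q_\theta(E,m)$. We may therefore assume that $E_y=d\mu_y|\varphi_y\rangle\langle\varphi_y|$, with unit vectors $\varphi_y$ and a probability vector $\mu$. Then
$$Q_\theta(E,m)=\sum_y\mu_y\langle\varphi_y|Z_\theta(m)|\varphi_y\rangle^2.$$

Let $\Phi$ be a random matrix with $d$ independent columns, each equal to $\varphi_y$ with probability $\mu_y$. Since $\mathbb E\Phi\Phi^\dagger=I$, Fact 2 gives $\mathbb E\|\Phi\|^4\lesssim\log^2d$. Put $\Psi=\Phi/\|\Phi\|$. For every $\theta$ and $m\in\mathcal C$,
$$Q_\theta(E,m)=\frac1d\,\mathbb E\big[\|\Phi\|^4\|\Gamma_\Psi(U_\theta)m\|_2^2\big]\le2\kappa^2\,\mathbb E\|\Phi\|^4\,\frac{\|m\|_2^2}d+\frac2d\,\mathbb E\big[\|\Phi\|^4g_\Psi(U_\theta)^2\big].$$
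This is (3), with $a_\theta(E)=2\kappa^2\mathbb E\|\Phi\|^4\lesssim\log^5d/d$ and with $\beta_\theta(E)$ equal to the last term. Because (11) holds for every value of $\Psi$, the average of $\beta_\theta(E)$ is $O(\log^2d/d^2+\log^3d/M)$. ∎

## C Proof of Lemma 7

We first record an inequality that is also used in Appendix D. If $r_i\ge\eta/d$ for all $i$, the triangle inequality gives
$$\Big(\sum_i\frac{p_i^2}{r_i^2}\Big)^{1/2}\le\sqrt d+\Big(\sum_i\frac{(p_i-r_i)^2}{r_i^2}\Big)^{1/2}\le\sqrt d\Big(1+\sqrt{\chi^2(p\|r)/\eta}\Big).\tag{12}$$

Let $T=\lceil d\log d/\eta^2\rceil$, $\lambda=\eta/d$, and $S_0=0$. At step $t\in[T]$, draw $\theta_t$ uniformly from $\mathcal A$, measure $\rho$ in that basis, and call the outcome $i_t$. Define
$$W_t=\frac{e^{\lambda S_{t-1}}}{\operatorname{Tr}e^{\lambda S_{t-1}}},\qquad\tau_t=(1-\eta)W_t+\frac{\eta I}d,\qquad G_t=\frac{P_{\theta_t,i_t}}{\operatorname{Tr}[P_{\theta_t,i_t}\tau_t]},\qquad S_t=S_{t-1}+G_t.$$
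The output is $\tau=\frac1T\sum_t\tau_t$.

We have $0\le\lambda G_t\le I$, so $e^{\lambda G_t}\le I+\lambda G_t+\lambda^2G_t^2$. The Golden–Thompson inequality gives
$$\log\operatorname{Tr}e^{\lambda S_t}\le\log\operatorname{Tr}e^{\lambda S_{t-1}}+\lambda\operatorname{Tr}[W_tG_t]+\lambda^2\operatorname{Tr}[W_tG_t^2].$$
Summing over $t$ and using $\lambda\operatorname{Tr}[\rho S_T]\le\log\operatorname{Tr}e^{\lambda S_T}$, we obtain
$$\sum_t\operatorname{Tr}[\rho G_t]\le\frac{\log d}\lambda+\sum_t\big(\operatorname{Tr}[W_tG_t]+\lambda\operatorname{Tr}[W_tG_t^2]\big).\tag{13}$$

Condition on the earlier steps and on $\theta_t$. Write $p=p^\rho_{\theta_t}$, $r=p^{\tau_t}_{\theta_t}$, and $\chi_t^2=\chi^2(p\|r)$. The conditional mean of $\operatorname{Tr}[\rho G_t]$ is $\sum_ip_i^2/r_i=1+\chi_t^2$.

Since $W_t\le\tau_t/(1-\eta)$, we have $\operatorname{Tr}[W_tG_t]\le1+2\eta$ and $\operatorname{Tr}[W_tG_t^2]\le2/r_{i_t}$. By Cauchy–Schwarz and (12), the conditional mean of $\lambda\operatorname{Tr}[W_tG_t^2]$ is at most
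$$2\lambda\sum_i\frac{p_i}{r_i}\le2\eta+2\sqrt{\eta\chi_t^2}\le4\eta+\frac{\chi_t^2}2.$$
Taking expectations in (13) gives
$$\frac12\sum_t\mathbb E\chi_t^2\le\frac{d\log d}\eta+6\eta T\le7\eta T.$$
The lemma follows because $\theta_t$ is uniform on $\mathcal A$ and independent of $\tau_t$, and because $\chi^2(p\|\cdot)$ is convex. ∎

## D Proof of Lemma 8

Fix $\theta$, and write $p=p^\rho_\theta$, $r=p_\theta^\tau$, $\chi^2=\chi^2(p\|r)$, and $\mathsf H^2=\mathsf H^2(p,r)$. To prove (4), it suffices to find a number $h\in[\mathsf H^2,\chi^2+\eta]$ such that
$$\mathbb P\big(|V_\theta-h|>(h+\eta)/2\big)\le1/3.\tag{14}$$

**Parts (a) and (b).** Let $\tilde p,\tilde p'$ be independent, identically distributed, unbiased estimates of $p$, and set
$$V_\theta=\sum_i\frac{(\tilde p_i-r_i)(\tilde p_i'-r_i)}{r_i}.$$
Let $\Delta_i=(p_i-r_i)/\sqrt{r_i}$, and let $\Sigma$ be the covariance matrix of $(\tilde p_i/\sqrt{r_i})_i$. Then $\mathbb EV_\theta=\chi^2$ and
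$$\operatorname{Var}V_\theta=2\Delta^\top\Sigma\Delta+\|\Sigma\|_2^2\le2\chi^2\|\Sigma\|_2+\|\Sigma\|_2^2.$$
By Chebyshev's inequality, (14) holds with $h=\chi^2$ provided that $\|\Sigma\|_2\le(\chi^2+\eta)/50$.

For (a), let $\tilde p$ be the empirical distribution of $k$ measurements in the basis $\theta$. Then $0\le\Sigma\le\operatorname{diag}(p_i/r_i)/k$. By (12), $\|\Sigma\|_2\le2\sqrt d(\chi^2+\eta)/(k\eta)$. So $k=\lceil100\sqrt d/\eta\rceil$ suffices, for a total of $2Mk$ copies.

For (b), let $\tilde p_i$ be the average of $\operatorname{Tr}[P_{\theta,i}\hat\rho]$ over $k$ classical shadows. For a real unit vector $x$, the observable $\sum_ix_ir_i^{-1/2}P_{\theta,i}$ has squared Hilbert–Schmidt norm at most $d/\eta$. Fact 3 gives $\|\Sigma\|\le3d/(k\eta)$, and hence $\|\Sigma\|_2\le3d^{3/2}/(k\eta)$. So $k=\lceil150d^{3/2}/\eta^2\rceil$ suffices. The same $2k$ shadows serve all bases.

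**Part (c).** We select a few vectors from each basis and combine them into one POVM. Let $s=\lceil20/\eta\rceil$. Independently for all $\theta\in[M]$ and $j\in[s]$, draw $i_{\theta,j}$ from the known distribution $p_\theta^\tau$, and set
$$X_{\theta,j}=\frac{P_{\theta,i_{\theta,j}}}{p_\theta^\tau(i_{\theta,j})}.$$
Then $\mathbb EX_{\theta,j}=I$ and $\|X_{\theta,j}\|\le d/\eta$. By Fact 2, with probability at least $19/20$,
$$\sum_{\theta,j}X_{\theta,j}\le KI,\qquad K=2Ms+\frac d\eta\log(20d).\tag{15}$$
In that case, the operators $X_{\theta,j}/K$ and one complementary element form a POVM. Apply it to a Poisson number of copies, with mean $sK$. Abort if (15) fails or if this number exceeds $20sK$. The procedure aborts with probability at most $1/10$, and it uses $O((M+d\log d)/\eta^2)$ copies.

By Poisson splitting, the observed counts can be coupled with ideal counts $C_{\theta,j}$ so that the two agree unless the procedure aborts. Given the selected indices, the ideal counts are independent Poisson variables with means $s\operatorname{Tr}[X_{\theta,j}\rho]$. We analyze the ideal counts.

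For our fixed $\theta$, put
$$R_j=\frac{C_{\theta,j}}s,\qquad V_\theta=\frac2s\sum_{j=1}^s\big(1-\sqrt{R_j}\big).$$
The $R_j$ are independent copies of a variable $R$ obtained by drawing $i\sim r$ and then $sR\sim\operatorname{Poisson}(sp_i/r_i)$. Thus $\mathbb ER=1$ and $\operatorname{Var}R=\chi^2+1/s$. Let
$$h=\mathbb EV_\theta=2-2\,\mathbb E\sqrt R=\mathbb E(1-\sqrt R)^2.$$
Jensen's inequality gives $\mathbb E\sqrt R\le\sum_i\sqrt{p_ir_i}$, so $h\ge\mathsf H^2$. Also, $h\le\mathbb E(1-R)^2\le\chi^2+\eta$. Finally, $\operatorname{Var}V_\theta\le4h/s$, so Chebyshev's inequality gives
$$\mathbb P\Big(|V_\theta-h|>\frac{h+\eta}2\Big)\le\frac{16h}{s(h+\eta)^2}\le\frac4{s\eta}\le\frac15.$$
Adding the probability of aborting gives $3/10<1/3$, which proves (14). ∎
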